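# A SHARP CONDITION-NUMBER THRESHOLD FOR THE STABILITY OF MINTY-TYPE VECTOR VARIATIONAL INEQUALITIES VIA CONVEX IMPROVEMENT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the stability theory of Wei, Zuo and Chen extends to the solution sets of their Minty-type dual problems, in the case of vector variational inequalities. The ordering is given by a closed convex improvement set. The feasible set is a bounded closed convex subset of a Hilbert space of dimension $n\ge2$. The scalarized operators satisfy the standard inequality for gradients of $h$-strongly convex, $L$-smooth functions. Put
$$\kappa_n=\frac{3n-1+2\sqrt{n(3n-2)}}{n-1},\qquad \kappa_\infty=3+2\sqrt3 .$$
First, if $L/h<\kappa_n$, the solution set is Lipschitz continuous in the operator and the feasible set, for any number of criteria. Second, if $L/h>\kappa_n$, there is a problem, with $n+1$ criteria when $n$ is finite, whose solution set jumps under a linear perturbation of the objectives. At $L/h=\kappa_n$ no uniform Lipschitz constant exists. For $\kappa_\infty\le L/h<\kappa_n$, we find the best uniform constant for perturbations of the operator within a factor $5/4$.

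## 1. Introduction.

Improvement sets were introduced by Chicco et al. [6] and extended to topological vector spaces by Gutiérrez et al. [8]. They describe exact and approximate solutions of vector optimization problems by a single definition. Wei, Zuo and Chen [15] used them to formulate vector quasiequilibrium problems and their Minty-type duals. For a closed improvement set $D$, they proved uniqueness and Hölder continuity of the solution under a Hölder-related weak monotonicity condition. They also observed [15, Remark 10] that these results pass to the dual problems.

The basic dual problem is the Minty vector variational inequality (see Giannessi [7]). For this problem with a bounded operator, the monotonicity condition of [15] can hold only on a discrete set (Proposition 1). On a convex feasible set it is therefore natural to assume ordinary strong monotonicity and to ask whether the whole solution set is stable.

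Known results suggest that it should be. Lee et al. [9] proved Hölder-type stability of exact solutions of strongly monotone vector variational inequalities. Anh et al. obtained Hölder continuity of approximate solution sets of scalar [2] and vector [3] equilibrium problems. Semicontinuity results for improvement sets and free-disposal sets are given in [5, 16]. The closest work on dual problems is by Anh, Duoc and Tam [1], who derive sufficient conditions for the continuity of approximate primal and dual solution maps by linear scalarization. However, the Minty bifunction $T(y)(y-x)$ is generally not cone-convex in $y$, so linear scalarization can miss solutions. We know of no earlier result that decides whether strong monotonicity makes the full dual solution set stable.

The answer depends on the condition number $L/h$ of Definition 2.2 and on the dimension $n$ of the decision space. Our contribution has two parts.

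First, for closed convex improvement sets and bounded closed convex feasible sets in a Hilbert space, we prove Lipschitz continuity of the solution set whenever
$$h_n:=h-\Big(1-\frac1n\Big)\frac{(L-h)^2}{4(L+h)}>0,$$
that is, whenever $L/h<\kappa_n$ (Theorem 4.3). The constant for perturbations of the operator is $1/h_n$. It does not depend on $D$, the feasible set or the number of criteria. The result extends to constraints that depend on the decision variable with a small Lipschitz constant (Corollary 1).

Second, we show that the threshold cannot be raised (Theorem 5.2). It decreases from $5+4\sqrt2\approx10.66$ in the plane to $3+2\sqrt3\approx6.46$ in infinite dimensions. Above it, even lower semicontinuity can fail. The examples use Jacobians of smooth strongly convex objectives, a fixed simplex, and a translate of the nonnegative orthant as $D$. Sharpness is meant over all numbers of criteria. Two criteria already allow a jump when the condition number is large enough (Example 2).

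Section 2 fixes the notation and Section 3 describes the model. Sections 4 and 5 contain the two parts above, and Section 6 concludes.

## 2. Notations and Preliminaries.

Let $X$ be a real Hilbert space of dimension $n\in\{2,3,\dots,\infty\}$, with $1/\infty:=0$, and let $X_0\subset X$ be nonempty, bounded, closed and convex. We write $H$ for the Hausdorff distance and $\Pi_Q$ for the projection onto a closed convex set $Q$.

Let $Y$ be a real normed space, $C\subset Y$ a proper closed convex cone, and $q\in\operatorname{int}C$. We write $z\le_C z'$ if $z'-z\in C$. As in [15], set
$$C^q:=\{\xi\in C^*\mid \xi(q)=1\},\qquad \rho:=\sup_{\xi\in C^q}\|\xi\|<\infty .$$
For a continuous linear map $A\in\mathcal L(X,Y)$ put $|A|_q:=\sup_{\xi\in C^q}\|\xi\circ A\|\le\rho\|A\|$. By the bipolar theorem,
$$Av\le_C |A|_q\|v\|\,q,\qquad \forall v\in X. \tag{1}$$

**Definition 2.1.** [6, 8] A nonempty set $D\subset Y$ is an *improvement set* if $0\notin D$ and $D+C=D$.

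For such a set, $D+\operatorname{int}C\subset\operatorname{int}D$ and $\operatorname{int}D+C\subset\operatorname{int}D$. Its Gerstewitz function is $\varphi_{D,q}(z):=\inf\{t\mid z\in tq-D\}$. If $D$ is closed, then
$$\varepsilon:=\varphi_{D,q}(0)\in(0,\infty),$$
and (1) gives
$$Av+sq\in D\ \Longrightarrow\ |A|_q\|v\|+s\ge\varepsilon. \tag{2}$$

For $0<h\le L$ we use throughout the abbreviations
$$c:=\frac{L+h}2,\qquad \ell:=\frac{L-h}2,\qquad \theta:=\frac{\ell^2}{2c},\qquad h_n=h-\Big(1-\frac1n\Big)\theta .$$
Solving a quadratic equation shows that $h_n$ has the same sign as $\kappa_n-L/h$.

For $T:X_0\to\mathcal L(X,Y)$ and $\xi\in C^q$, let $T_\xi(y)\in X$ be the vector representing $\xi\circ T(y)$.

**Definition 2.2.** The mapping $T$ is *of class $(h,L)$* if
$$\|T_\xi(y)-T_\xi(z)-c(y-z)\|\le\ell\|y-z\|,\qquad\forall \xi\in C^q,\ \forall y,z\in X_0. \tag{3}$$
We call $L/h$ the *condition number* of the class.

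**Remark 1.** Inequality (3) is preserved by convex combinations. It implies that each $T_\xi$ is $h$-strongly monotone and $L$-Lipschitz, so $|T|_q$ is bounded on $X_0$. Conversely, an $h_0$-strongly monotone, $L_0$-Lipschitz operator satisfies (3) with $c=L_0^2/h_0$ and $\ell^2=c^2-L_0^2$.

If $g:X\to\mathbb R$ is $h$-strongly convex and $L$-smooth (its gradient is $L$-Lipschitz), then $\nabla g$ satisfies (3). This is the Baillon–Haddad theorem [4, Chapter 18] applied to $g-\frac h2\|\cdot\|^2$. Hence, for $C=\mathbb R^m_+$ and $q=(1,\dots,1)$, the Jacobian of $m$ such functions is of class $(h,L)$.

## 3. Minty-Type Problems via Improvement Sets.

Let $D$ be a closed improvement set and $K\subset X_0$. For the bifunction $T(x)(y-x)$, the weak Minty-type problem (UMWVEP) of [15] has the solution set
$$M(T,K):=\{x\in K\mid T(y)(x-y)\notin\operatorname{int}D,\ \forall y\in K\}.$$

The stability results of [15] apply to it through $f(x,y)=T(y)(y-x)$. They require constants $h_0,\beta>0$ such that
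$$h_0\|x-y\|^\beta\le\big[\varphi_{D,q}(f(x,y))\big]^-+\big[\varphi_{D,q}(f(y,x))\big]^- \tag{4}$$
for all distinct $x,y\in K$, where $s^\pm:=\max\{\pm s,0\}$.

**Proposition 1.** *If $|T|_q\le\vartheta$ on $K$ and (4) holds, then distinct points of $K$ are at least $\varepsilon/\vartheta$ apart. In particular, a convex $K$ has at most one point.*

*Proof.* By (4), one of $T(y)(x-y)$ and $T(x)(y-x)$ lies in $D$. Apply (2). ∎

In our setting, solvability need not be assumed.

**Proposition 2.** *Suppose that $D$ is convex, $T$ is of class $(h,L)$, and $K$ is nonempty, closed and convex. Then $M(T,K)$ is nonempty and closed.*

*Proof.* Closedness is clear. Separating $0$ from $D=D+C$ gives $\xi\in C^q$ with $\xi>0$ on $D$. The scalar variational inequality for the strongly monotone Lipschitz operator $T_\xi$ on $K$ has a solution $x$. Then $\langle T_\xi(y),x-y\rangle\le\langle T_\xi(x),x-y\rangle\le0$ for all $y\in K$, so $x\in M(T,K)$. ∎

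## 4. Lipschitz Continuity of the Solution Set.

After a perturbation, a solution may violate the defining condition at many points $y$, and different points may call for different scalarizations. The first lemma finds one direction that serves all of them. The threshold arises here.

**Lemma 4.1.** *Let $0<\gamma\le h_n$ and $h':=\gamma+(1-1/n)\theta$. Let $Z\subset X\setminus\{0\}$ be nonempty, and suppose that some $a_*\ne0$ satisfies $\langle a_*,p\rangle\ge0$ for all $p\in Z$. Suppose that vectors $a_p\in X$, $p\in Z$, satisfy*
$$\langle a_p,p'\rangle\ge h'\|p\|^2+c\langle p'-p,p'\rangle-\ell\|p'-p\|\,\|p'\|,\qquad\forall p,p'\in Z. \tag{5}$$
*Then there is $v\in V:=\overline{\operatorname{conv}}\{p/\|p\|\mid p\in Z\}$ such that $\langle a_p,v\rangle\ge\gamma\|p\|$ for all $p\in Z$.*

*Proof.* Since $V$ is weakly compact, it suffices to satisfy finitely many of these inequalities. Let $W$ be the convex hull of the corresponding vectors $a_p/\|p\|$. By the minimax theorem [13], it suffices to find, for each $w\in W$, some $v\in V$ with $\langle w,v\rangle\ge\gamma$.

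If $n<\infty$, replace $w$ by the last point of $W$ on the ray $w-ta_*$, $t\ge0$. This does not increase $\langle w,v\rangle$ for any $v\in V$. The new point lies in a supporting hyperplane of $W$, so by Carathéodory's theorem it is a convex combination of at most $n$ generators. Thus, for every $n$, we may assume that
$$w=\sum_{j=1}^k\alpha_j\frac{a_{p_j}}{r_j},\qquad r_j:=\|p_j\|,\quad \alpha_j\ge0,\quad\sum_j\alpha_j=1,\quad k\le n .$$

Put $\beta:=c/2-\theta=hL/(h+L)\ge h/2$. With $d=\|p_i-p_j\|$ we have
$$2\langle p_i-p_j,p_i\rangle=d^2+r_i^2-r_j^2,\qquad \frac c2d^2-\ell dr_i\ge-\theta r_i^2 .$$
The left side of the last inequality vanishes when $i=j$. Hence (5) yields
$$\frac{\langle a_{p_j},p_i\rangle}{r_j^2}\ge h'-\theta+\theta\delta_{ij}+\beta\Big(\frac{r_i^2}{r_j^2}-1\Big), \tag{6}$$
where $\delta_{ij}$ is the Kronecker symbol.

Set $\lambda_j:=\alpha_jr_j/\sum_i\alpha_ir_i$, $A:=\sum_j\lambda_jr_j$ and $A':=\sum_j\lambda_j/r_j$. Then
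$$w=\frac1{A'}\sum_j\lambda_j\frac{a_{p_j}}{r_j^2},\qquad v:=\frac1A\sum_i\lambda_ip_i\in V .$$
The Cauchy–Schwarz inequality gives
$$\zeta:=AA'\ge1,\qquad \Big(\sum_i\lambda_ir_i^2\Big)\Big(\sum_j\lambda_jr_j^{-2}\Big)\ge\zeta^2,\qquad\sum_j\lambda_j^2\ge\frac1n .$$
Multiplying (6) by $\lambda_i\lambda_j$ and summing, we obtain
$$\zeta\langle w,v\rangle\ge\gamma+\beta(\zeta^2-1)\ge\gamma+h(\zeta-1)\ge\gamma\zeta .\qquad∎$$

**Lemma 4.2.** *Let $D$ be a closed convex improvement set, $0<\gamma<h_n$ and $\vartheta>0$. There is $\omega_0>0$, depending only on $\gamma,h,L,n,\vartheta,\varepsilon$, with the following property. Let $T$ be of class $(h,L)$ with $|T|_q\le\vartheta$, let $K\subset X_0$ be closed and convex, and let $0\le\omega\le\omega_0$. If $x\in K$ satisfies*
$$T(y)(x-y)-\omega\|x-y\|q\notin\operatorname{int}D,\qquad\forall y\in K, \tag{7}$$
*then $\operatorname{dist}(x,M(T,K))\le\omega/\gamma$.*

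*Proof.* Let $h':=\gamma+(1-1/n)\theta\in(0,h)$. Fix $t_0\in(h'/h,1)$, and put $r_0:=\varepsilon/(2\vartheta)$ and $s:=\omega/\gamma$. Choose $\omega_0$ so small that $\omega\le\omega_0$ implies
$$s\le r_0\qquad\text{and}\qquad\frac{\vartheta s+\omega r}{1-t_0}\le(ht_0-h')r^2,\quad\forall r\ge r_0. \tag{8}$$
For $p\in x-K$ write $u(p):=T(x-p)p$, and define
$$Z:=\{p\in x-K\mid u(p)+\vartheta sq\in D\}.$$
If $Z=\emptyset$, then $x\in M(T,K)$, so assume $Z\ne\emptyset$. By (2) and (8), $\|p\|\ge r_0$ for all $p\in Z$.

**Step 1:** We attach a functional to each $p\in Z$. Let $r=\|p\|$ and
$$\Gamma(t):=t\big(u(p)-\omega rq\big)+ht(1-t)r^2q,\qquad 0\le t\le1 .$$
Strong monotonicity between the points $x-tp$ and $x-p$ gives $\Gamma(t)\le_C u(tp)-\omega\|tp\|q$. By (7), the set $\Gamma([0,1])-C$ does not meet $\operatorname{int}D$. It is convex because $\Gamma$ is $C$-concave. Separation gives $\xi_p\in C^q$ and $\sigma_p\in\mathbb R$ such that
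$$\xi_p(\Gamma(t))\le\sigma_p<\xi_p(z),\qquad\forall t\in[0,1],\ \forall z\in\operatorname{int}D. \tag{9}$$
In particular $\xi_p\ge\sigma_p$ on $D$, and therefore
$$\xi_p(u(p'))\ge\sigma_p-\vartheta s,\qquad\forall p'\in Z. \tag{10}$$
Insert (10) with $p'=p$ into (9) with $t=t_0$. This gives
$$(1-t_0)(\sigma_p-\vartheta s)\ge ht_0(1-t_0)r^2-\omega r-\vartheta s .$$
Together with (8) and (10), it follows that
$$\xi_p(u(p'))\ge h'\|p\|^2,\qquad\forall p,p'\in Z. \tag{11}$$

**Step 2:** We find a common direction. Put $a_p:=T_{\xi_p}(x-p)$. Then
$$\langle a_p,p'\rangle=\xi_p(u(p'))+\langle T_{\xi_p}(x-p)-T_{\xi_p}(x-p'),p'\rangle,$$
so (11) and (3) give (5). Fix one $p\in Z$ and put $a_*:=T_{\xi_p}(x)$. By monotonicity, $\langle a_*,p'\rangle\ge\xi_p(u(p'))>0$ for all $p'\in Z$. Let $v$ be given by Lemma 4.1.

**Step 3:** We show that $x':=x-sv\in M(T,K)$. For $p\in Z$ we have $s\le\|p\|$, hence $x-sp/\|p\|\in K$. As $K$ is closed and convex, $x'\in K$.

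Let $y=x-p\in K$, so that $T(y)(x'-y)=u(p)-sT(y)v$. If $p\notin Z$, then
$$T(y)(x'-y)\le_C u(p)+\vartheta sq\notin D .$$
If $p\in Z$, then (9) with $t=1$ gives
$$\xi_p\big(T(y)(x'-y)\big)\le\xi_p(u(p))-\omega\|p\|\le\sigma_p .$$
In both cases $T(y)(x'-y)\notin\operatorname{int}D$. Finally, $\|x-x'\|\le s$. ∎

We can now prove the stability result.

**Theorem 4.3.** *Let $D$ be a closed convex improvement set, and assume that:*

*(i) $K,K'\subset X_0$ are nonempty, closed and convex;*

*(ii) $T,T'$ are of class $(h,L)$, and $|T|_q,|T'|_q\le\vartheta$ on $X_0$ for some $\vartheta>0$;*

*(iii) $L/h<\kappa_n$.*

*Then, with $N:=1+(L+2\vartheta^2/\varepsilon)/h_n$,*
$$H\big(M(T,K),M(T',K')\big)\le\frac1{h_n}\sup_{y\in X_0}|T(y)-T'(y)|_q+N\,H(K,K'). \tag{12}$$

*Proof.* Let $\eta$ be the supremum in (12), $\Delta:=H(K,K')$ and $\omega:=\eta+(L+2\vartheta^2/\varepsilon)\Delta$. Fix $\gamma\in(0,h_n)$ and take $\omega_0$ from Lemma 4.2.

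**Step 1:** We show that if $\omega\le\omega_0$, then
$$H\big(M(T,K),M(T',K')\big)\le\Delta+\omega/\gamma. \tag{13}$$
Let $x\in M(T,K)$ and $x_1:=\Pi_{K'}x$. Given $y'\in K'$, put $y:=\Pi_Ky'$ and $r:=\|x_1-y'\|$. If $r<\varepsilon/\vartheta$, then $T'(y')(x_1-y')-\omega rq\notin D$ by (2). If $r\ge\varepsilon/\vartheta$, then by (1)
$$\begin{aligned}T'(y')(x_1-y')-T(y)(x-y)&=\big(T'(y')-T(y)\big)(x_1-y')+T(y)(x_1-x+y-y')\\&\le_C\big[(\eta+L\Delta)r+2\vartheta\Delta\big]q\ \le_C\ \omega rq .\end{aligned}$$
Thus $x_1$ satisfies (7) for $(T',K')$. Lemma 4.2 gives $\operatorname{dist}(x,M(T',K'))\le\Delta+\omega/\gamma$, and (13) follows by symmetry.

**Step 2:** We remove the restriction on $\omega$. The pairs
$$T_t:=(1-t)T+tT',\qquad K_t:=\operatorname{cl}\big[(1-t)K+tK'\big],\qquad 0\le t\le1,$$
satisfy (i) and (ii). Comparing support functions gives $H(K_t,K_{t'})=|t-t'|\Delta$. Choose a positive integer $k\ge\omega/\omega_0$, apply Step 1 to consecutive values $t=i/k$, and add. This proves (13) in general. Now let $\gamma\uparrow h_n$. ∎

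Next we treat the parametric quasi-variational problem. For $\lambda,\mu$ in metric spaces, let
$$S(\lambda,\mu):=\{x\in X_0\mid x\in K(x,\lambda),\ T(y,\mu)(x-y)\notin\operatorname{int}D,\ \forall y\in K(x,\lambda)\}.$$

**Corollary 1.** *Let $D$ be a closed convex improvement set, and assume that:*

*(i) the sets $K(x,\lambda)\subset X_0$, $x\in X_0$, are nonempty, closed and convex, and*
$$H\big(K(x_1,\lambda_1),K(x_2,\lambda_2)\big)\le\ell_1\|x_1-x_2\|+\ell_2d^{\alpha}(\lambda_1,\lambda_2);$$

*(ii) each $T(\cdot,\mu)$ is of class $(h,L)$ with $|T(\cdot,\mu)|_q\le\vartheta$;*

*(iii) $\|T(y,\mu_1)-T(y,\mu_2)\|\le\ell_3d^{\alpha'}(\mu_1,\mu_2)$ for all $y\in X_0$;*

*(iv) $L/h<\kappa_n$ and $N\ell_1<1$.*

*Then every $S(\lambda,\mu)$ is nonempty, and*
$$H\big(S(\lambda_1,\mu_1),S(\lambda_2,\mu_2)\big)\le\frac{N\ell_2\,d^{\alpha}(\lambda_1,\lambda_2)+(\rho\ell_3/h_n)\,d^{\alpha'}(\mu_1,\mu_2)}{1-N\ell_1}.$$

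*Proof.* The set $S(\lambda,\mu)$ consists of the fixed points of $x\mapsto M(T(\cdot,\mu),K(x,\lambda))$. By Proposition 2 and Theorem 4.3, this is a set-valued contraction of the complete space $X_0$, with constant $N\ell_1$ and nonempty closed bounded values. It has a fixed point by Nadler's theorem [11]. By Lim's lemma [10], the fixed point sets of two such contractions $\Phi_1,\Phi_2$ are within Hausdorff distance $(1-N\ell_1)^{-1}\sup_xH(\Phi_1(x),\Phi_2(x))$. Apply (12). ∎

**Remark 2.** For Lipschitz data, the quadratic analysis of [15, Proposition 3] gives the exponent $1/2$ and an additive error proportional to $\ell_1$. Under its different hypotheses, Corollary 1 gives the exponent $1$, no additive error, and existence.

The convexity of $D$ cannot be dropped, even when $L=h$.

**Example 1.** Let $X=Y=\mathbb R^2$, $C=\mathbb R^2_+$, $q=(1,1)$ and $D=\{z\mid\max\{z_1,z_2\}\ge1\}$. Let $K$ be the disc of radius $2$ about $0$. Let $T(y,\mu)$ have rows $y-a$ and $y+a$, where $a=(2-\mu,0)$ and $0\le\mu\le1$. Since $\max_{y\in K}\langle y\pm a,x-y\rangle=\|x\pm a\|^2/4$, the solution set is $\{x\in K\mid\|x-a\|\le2,\ \|x+a\|\le2\}$. It equals $\{0\}$ for $\mu=0$ and contains $(0,\sqrt{4\mu-\mu^2})$ for $\mu>0$. So it is not Lipschitz in $\mu$.

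## 5. Sharpness of the Threshold.

The estimates in Lemma 4.1 are tight when $n$ unit vectors have equal weights and mutual distances $\ell/c$. We build a problem around this configuration. Each vector receives one criterion, and one further criterion handles the rest of the feasible set. Extremal functions for the class in Remark 1 are a familiar tool in the worst-case analysis of gradient methods [14].

Let $2\le n<\infty$, $h=1$ and $L\ge3+2\sqrt3$. Then $c=\ell+1$, $\ell>2.7$ and $\theta\ge1$. Put
$$d:=\ell/c<1,\qquad a:=d/\sqrt2,\qquad b:=\sqrt{1-a^2},$$
so that $b^2>1/2$. With an orthonormal basis $e_0,\dots,e_n$ of $\mathbb R^{n+1}$, define
$$p_j:=be_0+ae_j,\qquad X:=\operatorname{span}\{p_1,\dots,p_n\},\qquad K:=\operatorname{conv}\{0,p_1,\dots,p_n\}.$$
For $j\ne k$ we have $\|p_j\|=1$, $\langle p_j,p_k\rangle=b^2$ and $\|p_j-p_k\|=d$. For $y\in X$ write $y=\sum_jy_jp_j$ and $t(y):=\sum_jy_j$. Note that $b\,t(y)\le\|y\|$.

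If $Q\subset\mathbb R^{n+1}$ is nonempty, closed and convex, then $\frac12\operatorname{dist}^2(\cdot,Q)$ is convex, with nonexpansive gradient $I-\Pi_Q$ [4]. Hence, for $0\le k\le2\ell$, every function
$$\tfrac12\|y\|^2+\tfrac k2\operatorname{dist}^2(y,Q)+(\text{a linear function of }y) \tag{14}$$
is $1$-strongly convex and $L$-smooth on $X$. Its derivatives along $X$ may be computed in $\mathbb R^{n+1}$.

**Lemma 5.1.** *Let $-1/2<\tau<\theta-1$. There are functions $g_0,\dots,g_n$ of the form (14) and a number $\varepsilon_0\ge1$ with the following properties, where $\varepsilon_1=\dots=\varepsilon_n:=1$ and $u_i(x,y):=\langle\nabla g_i(y),x-y\rangle$:*

*(a) for every $y\in K$ there is $i$ with $u_i(0,y)\le\varepsilon_i$;*

*(b) $u_j(x,p_j)=1-x_j+\tau\sum_{k\ne j}x_k$ for $x\in X$ and $1\le j\le n$;*

*(c) $u_i(0,p_j)>\varepsilon_i$ for $1\le j\le n$ and $i\in\{0,\dots,n\}\setminus\{j\}$.*

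*Proof.* **Step 1:** We construct $g_j$ for $j\ge1$. For $k\ne j$ set
$$v_k:=\tfrac12(p_k-p_j+dp_k),\qquad w_k:=\tfrac12(p_k-p_j-dp_k).$$
Then $p_k=p_j+v_k+w_k$ and $\langle v_k,w_k\rangle=0$. For $i\notin\{j,k\}$,
$$4\langle v_i,w_k\rangle=d^2\big(\tfrac12-b^2\big)<0 .$$
Therefore the projection of $p_k$ onto $p_j+\operatorname{cone}\{v_i\mid i\ne j\}$ is $p_j+v_k$. Also $2\langle w_k,p_k\rangle=a^2-d<0$, so $w_k\ne0$.

Let $Q_j$ be the closed $\delta$-neighborhood of this translated convex cone. For small $\delta>0$,
$$p_k-\Pi_{Q_j}p_k=(1-\delta/\|w_k\|)\,w_k .$$
Define
$$g_j(y):=\tfrac12\|y\|^2+\ell\operatorname{dist}^2(y,Q_j)-2y_j-(b^2-\tau)\sum_{k\ne j}y_k .$$

The distance term and its gradient vanish when $\|y-p_j\|\le\delta$. Hence $\langle\nabla g_j(p_j),p_j\rangle=-1$ and $\langle\nabla g_j(p_j),p_k\rangle=\tau$, which is (b). Since $b^2-\tau\le2b^2$, every $y\in K$ with $\|y-p_j\|\le\delta$ satisfies
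$$u_j(0,y)\le2\langle p_j,y\rangle-\|y\|^2\le1. \tag{15}$$
As $\delta\downarrow0$,
$$u_j(0,p_k)\to-1+\ell(d-a^2)+b^2-\tau=\ell d-ca^2-\tau=\theta-\tau>1 .$$
Fix $\delta\in(0,1)$ so small that $u_j(0,p_k)>1$ for all $j\ne k$. This proves (c) for $i\ge1$.

**Step 2:** We construct a function that singles out the vertices of the face $F:=\operatorname{conv}\{p_1,\dots,p_n\}$. Let
$$z_j:=\frac{e_j}a-\frac{24}7\frac{e_0}b,\qquad Q_0:=\Big\{y\in\mathbb R^{n+1}\ \Big|\ \langle z_j,y\rangle\le-\frac{20}7,\ j=1,\dots,n\Big\}.$$
The number $k_0:=a^2\|z_j\|^2$ satisfies
$$k_0<1+12\frac{a^2}{b^2}=1+\frac{12\ell^2}{\ell^2+4\ell+2}<2\ell .$$
The last inequality is equivalent to $\ell^2(2\ell-5)>2$, which holds for $\ell>2.7$. So
$$\tilde g(y):=\tfrac12\|y\|^2+\tfrac{k_0}2\operatorname{dist}^2(y,Q_0)$$
has the form (14). Put $\tilde u(y):=-\langle\nabla\tilde g(y),y\rangle$.

Let $y\in F$, and let $y_j$ be its largest coordinate. Since $\langle z_i,y\rangle=y_i-\frac{24}7$, the $i$th constraint of $Q_0$ reads $y_i\le\frac47$. Only the $j$th can be violated. Projecting onto the $j$th half-space preserves the other constraints, because $\langle z_i,z_j\rangle>0$. Hence
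$$y-\Pi_{Q_0}y=\big(y_j-\tfrac47\big)^+\frac{z_j}{\|z_j\|^2}.$$
As $\|y\|^2=b^2+a^2\sum_iy_i^2$, we obtain
$$\tilde u(y)\le-b^2+a^2\chi(y_j),\qquad\chi(s):=-s^2+\big(s-\tfrac47\big)^+\big(\tfrac{24}7-s\big),$$
with equality at the vertices. Now $\chi(s)\le0$ for $s\le\frac47$, and $\chi(s)=\frac2{49}-2(1-s)^2$ for $s\ge\frac47$. So the maximum of $\tilde u$ on $F$ is $u^*:=-b^2+\frac2{49}a^2$, and it is attained exactly at $p_1,\dots,p_n$.

**Step 3:** We define $g_0$ and $\varepsilon_0$. Let
$$K_\delta:=\{y\in K\mid\|y-p_j\|\ge\delta,\ j=1,\dots,n\}.$$
By Step 2, the compact set $\{y\in K_\delta\mid\tilde u(y)\ge u^*\}$ does not meet $F$. So $t$ is bounded away from $1$ on this set. As $t\le1$ on $K$, for a sufficiently large $R>0$ we have
$$\varepsilon_0:=\max\Big\{1,\ \max_{y\in K_\delta}\big(\tilde u(y)+R\,t(y)\big)\Big\}<u^*+R .$$
Set $g_0:=\tilde g-R\,t$. Then $u_0(0,y)=\tilde u(y)+R\,t(y)$. This exceeds $\varepsilon_0$ at each $p_j$, which completes (c). It is at most $\varepsilon_0$ on $K_\delta$, which together with (15) gives (a). ∎

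For general $n,h,L$, let $\operatorname{Lip}_n(h,L)\in[0,\infty]$ be the least constant such that
$$H\big(M(T,K),M(T',K)\big)\le\operatorname{Lip}_n(h,L)\,\sup_{y\in K}|T(y)-T'(y)|_q$$
for all $Y,C,q$, all closed convex improvement sets $D$, all $K=X_0$ in an $n$-dimensional Hilbert space, and all $T,T'$ of class $(h,L)$.

**Theorem 5.2.** *Let $2\le n\le\infty$ and $0<h\le L$.*

*(i) Suppose that $L/h>\kappa_n$. Then there exist an integer $m$ (equal to $n+1$ if $n<\infty$), a simplex $K\subset X$, a set $D=e+\mathbb R^m_+$ with $e\in\operatorname{int}\mathbb R^m_+$, a mapping $g:X\to\mathbb R^m$ with $h$-strongly convex $L$-smooth components, a map $P\in\mathcal L(X,\mathbb R^m)$ and $r>0$ such that the nonempty sets $M(\mu):=M(g'-\mu P,K)$ satisfy*
$$0\in M(0),\qquad\operatorname{dist}(0,M(\mu))\ge r,\quad\forall\mu\in(0,r].$$

*(ii) $\operatorname{Lip}_n(h,L)$ is finite if and only if $L/h<\kappa_n$.*

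*(iii) If $\kappa_\infty\le L/h<\kappa_n$, then*
$$\frac4{5h_n}\le\operatorname{Lip}_n(h,L)\le\frac1{h_n}.$$

*Proof.* The upper bounds are given by Theorem 4.3. For the other assertions we may assume $L/h\ge\kappa_\infty$. Dividing the operators and $D$ by $h$, we may also assume $h=1$.

**Step 1:** We derive a necessary condition for solutions near $0$. Let $n<\infty$, and take the data of Lemma 5.1. Let $C=\mathbb R^{n+1}_+$, $q=(1,\dots,1)$, $e=(\varepsilon_0,\dots,\varepsilon_n)$ and $g=(g_0,\dots,g_n)$. Let $P$ have rows $0,p_1,\dots,p_n$, so that $|P|_q=1$. Each $g'-\mu P$ is of class $(1,L)$, and $M(\mu)\ne\emptyset$ by Proposition 2. By (a), $0\in M(0)$.

By (c) and continuity, there is $r\in(0,1)$ such that, for $\|x\|\le r$ and $0\le\mu\le r$, the $i$th component of $(g'(p_j)-\mu P)(x-p_j)$ exceeds $\varepsilon_i$ whenever $i\ne j$. If such an $x$ belongs to $M(\mu)$, the $j$th component must be at most $1$. By (b), this means
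$$-x_j+\tau\sum_{k\ne j}x_k+\mu\big(1-\langle p_j,x\rangle\big)\le0,\qquad j=1,\dots,n .$$
Averaging over $j$ gives
$$\mu(1-\|x\|)\le\gamma_\tau\,t(x),\qquad\gamma_\tau:=\frac{1-(n-1)\tau}n. \tag{16}$$
Observe that $\gamma_\tau\downarrow h_n$ as $\tau\uparrow\theta-1$.

**Step 2:** Suppose that $L>\kappa_n$. Then $\theta-1>1/(n-1)$, so we may take $\tau=1/(n-1)$. Now $\gamma_\tau=0$, and (16) is impossible for $\mu>0$. This proves (i) and shows that $\operatorname{Lip}_n(1,L)=\infty$.

**Step 3:** Suppose that $\kappa_\infty\le L\le\kappa_n$. Then $\gamma_\tau>0$. From (16) and $t(x)\le\|x\|/b$ we get
$$\operatorname{dist}(0,M(\mu))\ge\min\Big\{r,\ \frac{b\mu}{\gamma_\tau+b\mu}\Big\},\qquad 0<\mu\le r .$$
Dividing by $\mu$ and letting $\mu\downarrow0$ gives $\operatorname{Lip}_n(1,L)\ge b/\gamma_\tau$. Since $L\le\kappa_2$, we have $d\le2\sqrt2-2$, so $b^2\ge4\sqrt2-5>16/25$. Letting $\tau\uparrow\theta-1$ proves (iii), and gives $\operatorname{Lip}_n(1,\kappa_n)=\infty$.

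**Step 4:** Let $n=\infty$. A finite-dimensional example embeds in $X$: add half the squared norm of the orthogonal component to every $g_i$. If $L>\kappa_\infty$, then $L>\kappa_k$ for some finite $k$, and Step 2 applies. If $L=\kappa_\infty$, then $h_k=1/k$, so Step 3 gives $\operatorname{Lip}_\infty(1,L)\ge4k/5$ for every $k\ge2$. ∎

**Remark 3.** The solution that disappears in Step 2 cannot be found by linear scalarization. For $\xi\in C^q$, the scalarized Minty problem with tolerance $\xi(e)\ge1$ has a solution set $M_\xi(\mu)\subset M(\mu)$. This is the $\xi(e)$-sublevel set of a convex gap function whose minimum on $K$ is $0$. By the Slater-type error bound [12], $M_\xi$ is Lipschitz in $\mu$. Hence $0$ belongs to no $M_\xi(0)$.

In contrast, the weak $D$-optimal solutions of $\operatorname{Min}\{g(x)-\mu Px\mid x\in K\}$ are, by separation, exactly the $\xi(e)$-minimizers of the weighted sums. The same error bound shows that their set is Lipschitz in $\mu$. So the Minty-type problem can be unstable while the optimization problem behind it is stable.

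We end with an explicit example that has only two criteria.

**Example 2.** Let $K=\{y\in\mathbb R^2_+\mid y_1+y_2\le1\}$ and $D=(1,1)+\mathbb R^2_+$. Put
$$B(y):=(2y_1y_2-y_2^2,\ 2y_1y_2-y_1^2),\qquad Jy:=(-y_2,y_1).$$
Let $T(y,\mu)$ have the rows
$$\begin{aligned}T_1(y,\mu)&=y+24B(y)+29Jy-(2+\mu,\,3+\mu),\\T_2(y,\mu)&=y+24B(y)-29Jy-(3+\mu,\,2+\mu).\end{aligned}$$
The symmetric part of $B'(y)$ is $\operatorname{diag}(2y_2,2y_1)$. So both rows are $1$-strongly monotone and Lipschitz on $K$, and by Remark 1 all $T(\cdot,\mu)$ lie in one class $(h,L)$. Exchanging the coordinates exchanges the two criteria.

With $t=y_1+y_2$,
$$\langle T_1(y,0),-y\rangle=1-(1-t)^2+y_2(1+2y_1-24y_1t).$$
Let $y_2\le y_1$. If $t\le\frac13$, the last term is at most $\frac5{18}<(1-t)^2$. If $t\ge\frac13$, then $24y_1t\ge8y_1\ge1+2y_1$. In both cases the right side is at most $1$. By symmetry, $0$ is a solution for $\mu=0$.

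Now let $\mu>0$, and let $x\in K$ satisfy $x_1\le x_2$ and $x_1+x_2<\frac1{55}$. At $y=(1,0)$,
$$T(y,\mu)(x-y)=(1-x_1+2x_2,\ 2-2x_1-55x_2)+\mu(1-x_1-x_2)(1,1)\in\operatorname{int}D .$$
By symmetry, for $\mu>0$ no solution satisfies $x_1+x_2<\frac1{55}$.

## 6. Conclusions.

We have studied the Minty-type vector variational inequalities of [15] on bounded closed convex subsets of a Hilbert space, for closed convex improvement sets and operators of class $(h,L)$. A Lipschitz estimate for perturbations of the operator, uniform over all such problems, holds exactly when $L/h<\kappa_n$. Below the threshold the solution set is also Lipschitz in the feasible set. Above it, the solution set need not be lower semicontinuous, so no Hölder estimate of any exponent holds for the class.

Two questions remain open. At $L/h=\kappa_n$, we have excluded a uniform Lipschitz constant, but have not decided whether each individual solution map is continuous. Also, our extremal examples use $n+1$ criteria, and we have not found the exact threshold for a fixed smaller number. For two criteria, Theorem 4.3 and Example 2 show that it is finite and at least $\kappa_n$.
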